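# RELAXATION METHODS FOR PSEUDOMONOTONE GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH SIMULTANEOUS STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation and decomposition methods solve generalized Nash equilibrium problems by repeatedly computing best responses. They can fail even for strongly monotone games. We show that this failure disappears if one runs the stepsizes $1/2,1/4,\ldots,2^{-m}$ simultaneously and responds to the mean of the results. Let the common strategy set be compact and convex, the utility functions continuous and convex in each player's own variables, and the game pseudomonotone. Then, for every $\varepsilon>0$ and all sufficiently large $m$, every sequence of responses that gain at least $\varepsilon$ ends within $8^m$ iterations. In particular, Jacobi and Gauss-Seidel type methods, in which the players solve only their own problems, reach an $\varepsilon$-equilibrium without a potential, multipliers or derivatives. The theorem tolerates a small fraction of arbitrary steps. In this form it holds precisely for the quasimonotone games, provided that the utility functions are continuously differentiable, the strategy set has interior points, and the zeros of the pseudo-gradient are nowhere dense. The general iteration bound is very large; better ones are given for monotone and strongly monotone games.

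**Key Words:** Generalized Nash equilibrium problem; Relaxation method; Decomposition method; Pseudomonotonicity; Finite improvement property; Martingale.

## 1 Introduction

The simplest way to look for an equilibrium of a game is to let the players respond to the current strategies, to move towards these responses, and to repeat. This requires only a solver for convex programs, and it is widely used for generalized Nash equilibrium problems (GNEPs), in which the players share some constraints. Its theory, however, lags far behind that of variational inequalities, where projection methods converge for all continuous pseudomonotone problems that have a solution [18]. The aim of this paper is to obtain the same range of applicability, on compact sets, for methods that merely average responses.

We first fix the setting. There are $N$ players. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and wants to minimize a utility function $\theta_\nu:\mathbb R^n\to\mathbb R$. The vector $x$ must belong to a common set $X$. A point $x\in X$ is a *solution of the GNEP* if every block $x^\nu$ solves

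$$\min_{y^\nu}\ \theta_\nu(y^\nu,x^{-\nu})\quad\text{s.t.}\quad y^\nu\in X_\nu(x^{-\nu}):=\{y^\nu\mid (y^\nu,x^{-\nu})\in X\}.\tag{1}$$

The following conditions are in force in the whole paper.

**Assumption 1.1** *(a) The set $X$ is compact and convex, with diameter $D>0$.*

*(b) Each $\theta_\nu$ is continuous, and convex with respect to $x^\nu$.*

For $x\in X$, let $b^\nu$ be any solution of (1), and put

$$p_\nu(x):=(b^\nu,x^{-\nu})\in X,\qquad g_\nu(x):=\theta_\nu(x)-\theta_\nu(p_\nu(x))\ge0.$$

We call $x$ an *$\varepsilon$-equilibrium* if $g_\nu(x)<\varepsilon$ for all $\nu$. The *gain* of an arbitrary response $y$ to $x$ is measured by the Nikaido-Isoda function

$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big].$$

It is concave in $y$, and $\Psi(x,p_\nu(x))=g_\nu(x)$. For $\alpha\ge0$, let

$$\Psi_\alpha(x,y):=\Psi(x,y)-\frac\alpha2\|x-y\|^2,\qquad V_\alpha(x):=\max_{y\in X}\Psi_\alpha(x,y),$$

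and let $y_\alpha(x)$ be any maximizer. The zeros of $V_\alpha$ in $X$ do not depend on $\alpha$. They are the *normalized Nash equilibria*, and they solve the GNEP [6]. Given a tolerance $\varepsilon>0$, we consider three rules for choosing a response $y\in X$:

(R1) the *joint response* $y:=y_\alpha(x)$;

(R2) the *Jacobi response* $y:=\frac1N\sum_\nu p_\nu(x)$, where the factor $1/N$ ensures feasibility;

(R3) the *Gauss-Seidel type response* $y:=p_\nu(x)$ of an arbitrary single player with $g_\nu(x)\ge\varepsilon$.

The classical relaxation method is the iteration

$$x^{k+1}:=x^k+t\,(y^k-x^k),\tag{2}$$

where $y^k$ is a response to $x^k$ and the stepsize $t\in(0,1]$ may depend on $k$. For (R1) with $\alpha=0$, it was analysed by Uryasev and Rubinstein [19] and by Krawczyk and Uryasev [10]. Von Heusinger and Kanzow [7] take $\alpha>0$ and select $t$ from a geometric sequence by an Armijo-type rule. These analyses need conditions on $\Psi$ that do not follow from monotonicity of the game. Indeed, Ghosh [5, Theorem 9.5] has constructed strongly monotone games whose continuous best-response dynamics have an attracting periodic orbit. Latafat, Tatarenko and Bemporad [11] restore convergence for differentiable monotone games by a correction step. They need a sufficiently large $\alpha$, and either gradients of the utility functions or a condition stronger than monotonicity.

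Less is known for (R2) and (R3), the rules that actually decompose the problem; see the discussion of Jacobi and Gauss-Seidel methods in [3]. Convergence of such methods has been proved for generalized potential games [4] and for special models under contraction-type conditions [14]. Splitting methods like those in [1] cover other games, but they change the players' problems by multiplier and penalty terms. We know of no method based on the subproblems (1) alone that has been shown to work for all strongly monotone GNEPs. Example 3.4 shows that (2) is not such a method, whatever the stepsizes.

Our modification is not to select a stepsize at all. With $t_i:=2^{-i}$ and $z_i^0:=x^0\in X$, we iterate

$$x^k:=\sum_{i=1}^m\omega_iz_i^k,\qquad z_i^{k+1}:=z_i^k+t_i\,(y^k-z_i^k),\quad i=1,\ldots,m.\tag{3}$$

The weights are $\omega_i:=(1-\gamma)^i/\sum_{j=1}^m(1-\gamma)^j$ for some $\gamma\in[0,1/4]$. The main case is $\gamma=0$, that is, $\omega_i=1/m$. Each iteration still needs just one response.

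The main result, Theorem 4.2, says that in a pseudomonotone game, and for large $m$, *no* choice of the points $y^k\in X$ can keep the gains $\Psi(x^k,y^k)$ above $\varepsilon$. Monderer and Shapley [13] observed that $\varepsilon$-improvement paths are finite in bounded potential games. Under the averaging (3), pseudomonotone games have a corresponding property, and the termination of (R1)–(R3) follows.

Iteration (3) is a mean value method in the sense of Mann [12]. Averages on geometrically spaced time scales also underlie the swap regret algorithms in [2, 15], which compute correlated equilibria. Our passage from averaging operators to a martingale is in the spirit of Rota [17], and the symmetric comparison sequence in Section 6 is related to the multiplier technique of Zames and Falb [20]. No result from these papers is needed in the proofs.

Section 2 relates (3) to martingales. Section 3 introduces and discusses the main assumption. Section 4 contains the algorithm and the main theorem, and Section 5 a converse. Section 6 gives rates for monotone games, and Section 7 lists some limitations and open questions.

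As to notation, $\|\cdot\|$ is the Euclidean norm. All martingales live on finite probability spaces from which outcomes of probability zero have been removed. We use orthogonality of martingale increments, optional stopping and Kolmogorov's maximal inequality.

## 2 Properties of Simultaneous Relaxations

This section does not involve the utility functions. Let $T\ge8^m$, let $y^0,\ldots,y^{T-1}\in X$ be arbitrary, and define $x^k$ by (3).

We identify sequences of length $T$ with their $T$-periodic extensions and put

$$\langle u,v\rangle:=\frac1T\sum_{k=0}^{T-1}(u^k)^\top v^k,\qquad\|u\|_T:=\langle u,u\rangle^{1/2}.$$

Let $S$ be the shift $(Su)^k:=u^{k-1}$. For $i=0,\ldots,m$, define

$$P_i:=\sum_{j\ge1}t_i(1-t_i)^{j-1}S^j=\big(I+2^i(S^{-1}-I)\big)^{-1},\qquad\bar z_i:=P_iy.\tag{4}$$

Thus $P_0=S$, and each $\bar z_i$ takes values in $X$. The sequence $\bar x:=\sum_{i=1}^m\omega_i\bar z_i$ is a periodic substitute for $x$.

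**Lemma 2.1** *We have $\|x-\bar x\|_T\le2^{-m}D$.*

**Proof.** The sequences $z_i$ and $\bar z_i$ satisfy the same recursion. Hence $\|z_i^k-\bar z_i^k\|\le(1-t_m)^kD$ for $0\le k<T$, and $\|x-\bar x\|_T^2\le2^mD^2/T\le4^{-m}D^2$. □

At a random iteration, the pair $(x^k,y^k)$ is close to the time average and the final value of a martingale.

**Proposition 2.2** *Let $\gamma=0$. There are an $X$-valued martingale $W_0,\ldots,W_m$ with filtration $(\mathcal F_h)$ and an $\mathcal F_m$-measurable index $\kappa$, uniformly distributed on $\{0,\ldots,T-1\}$, such that*

$$W_m=y^\kappa,\qquad\mathbb E\,\Big\|x^\kappa-\frac1m\sum_{h=0}^{m-1}W_h\Big\|\le\frac{3D}{\sqrt m}.$$

**Proof.** By (4), $P_i^{-1}+I=2P_{i-1}^{-1}$, and therefore

$$P_i=\tfrac12(I+P_i)P_{i-1},\qquad i=1,\ldots,m.\tag{5}$$

Let $\pi_i$ be the distribution giving probability $t_i(1-t_i)^{j-1}$ to $j\ge1$. Take independent random variables $k_m,\xi_1,\ldots,\xi_m$, where $k_m$ is uniform modulo $T$, and $\xi_i$ is zero with probability $1/2$ and is drawn from $\pi_i$ otherwise. Working modulo $T$, set

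$$k_{i-1}:=k_i-\xi_i,\qquad\kappa:=k_0-1,\qquad M_i:=\bar z_i^{k_i}.$$

All these indices are uniformly distributed. By (5), $\mathbb E[M_{i-1}\mid k_m,\ldots,k_i]=M_i$. Hence $W_h:=M_{m-h}$ is a martingale for $\mathcal F_h:=\sigma(k_m,\ldots,k_{m-h})$, and $W_m=y^\kappa$.

Fix $i\ge1$. Repeated use of (5) shows that $1+\xi_1+\cdots+\xi_i$, which is congruent to $k_i-\kappa$, has distribution $\pi_i$ modulo $T$. It is independent of $k_i$. Thus, for independent $k$ (uniform) and $j$ (distributed as $\pi_i$),

$$\begin{aligned}\mathbb E\|M_i-\bar z_i^\kappa\|^2&=\mathbb E\|\bar z_i^k-\bar z_i^{k-j}\|^2\\&\le2\,\mathbb E\|\bar z_i^k-\bar z_{i-1}^{k-j}\|^2+2\,\mathbb E\|\bar z_{i-1}^{k-j}-\bar z_i^{k-j}\|^2\\&=4\,\mathbb E\|M_i-M_{i-1}\|^2.\end{aligned}$$

The last equality uses the definition of $\xi_i$ and the fact that $k-j$ is uniform. By orthogonality, the right-hand sides sum to at most $4D^2$. The Cauchy-Schwarz inequality gives $\mathbb E\|\bar x^\kappa-\frac1m\sum_{i=1}^mM_i\|\le2D/\sqrt m$, and Lemma 2.1 finishes the proof. □

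Pseudomonotonicity gives information about signs only, so a small mean error will not be enough. We need a small error for *every* outcome. Deleting the bad outcomes changes the conditional expectations and can create new bad outcomes. The next result overcomes this difficulty. Its point is that $\delta$ does not depend on $m$.

**Proposition 2.3** *For every integer $R\ge3$, there are numbers $m_0$ and $\delta>0$, depending only on $R$, with the following property. Let $W_0,\ldots,W_m$ be an $X$-valued martingale with $m\ge m_0$, and let $G\in\mathcal F_m$ satisfy $\mathbb P(G)\ge1-\delta$. Then there are a nonempty event $A\subseteq G$ and an $X$-valued martingale $\hat W_0,\ldots,\hat W_m$ on $(A,\mathbb P(\cdot\mid A))$, for a suitable filtration, such that everywhere on $A$*

$$\hat W_m=W_m,\qquad\frac1m\sum_{h=0}^{m-1}\|\hat W_h-W_h\|\le\frac{8D}R.$$

**Proof.** We may assume $D=1$. Put

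$$J:=2R^5,\quad m_0:=R^{J+1},\quad K:=2m_0,\quad\ell:=\lfloor m/m_0\rfloor,\quad\delta_j:=\tfrac12(RK)^{j-K},\quad\delta:=\delta_0.$$

Then $K\ell\ge m$ and $\ell+R^J\ell\le m$. For $h>m$, let $W_h:=W_m$ and $\mathcal F_h:=\mathcal F_m$.

*Step 1: A random partition of time.* We define stopping times $0=\tau_0<\tau_1<\cdots$ such that $\tau_{j+1}$ is $\mathcal F_{\tau_j}$-measurable. Each period $[\tau_j,\tau_{j+1}]$ is either short or long.

A *short* period has length $\ell$. It is called *rough* if $\|W_h-W_{\tau_j}\|>1/R$ for some $h$ in it. A period is *long* if and only if it directly follows a rough short period.

To define the length of a long period starting at $\tau_j$, consider the intervals

$$I_p:=[\tau_j+R^{p-1}\ell,\ \tau_j+R^p\ell],\qquad p=1,\ldots,J.$$

Given $\mathcal F_{\tau_j}$, the expected squared increments of $W$ over these intervals sum to at most one. Take the first $p$ for which this expectation is at most $1/J$, and set $\tau_{j+1}:=\tau_j+R^p\ell$. The long period *fails* if, somewhere on $I_p$, the martingale differs by more than $1/R$ from its value at the left end of $I_p$.

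By the maximal inequality, a long period fails with conditional probability at most $R^2/J$, given the past at its start. Likewise, period $i$ is rough with conditional probability at most $R^2\,\mathbb E[\|W_{\tau_{i+1}}-W_{\tau_i}\|^2\mid\mathcal F_{\tau_i}]$. Given $\mathcal F_{\tau_j}$, the expected number of rough periods $i\ge j$ is therefore at most $R^2$, and that of long periods $i\ge j$ is at most $1+R^2$. Consequently,

$$\mathbb P(\text{some period }i\ge j\text{ fails}\mid\mathcal F_{\tau_j})\le(1+R^2)R^2/J\le1/R.\tag{6}$$

*Step 2: The event $A$.* Let $q_i:=\mathbb P(G^c\mid\mathcal F_{\tau_i})$. For $0\le j\le K$, define

$$A_j:=\{\text{no period }i<j\text{ fails, and }q_i\le\delta_i\text{ for all }i\le j\}\in\mathcal F_{\tau_j},$$

and put $A:=A_K$. Since $\tau_K\ge m$, the variable $q_K$ is the indicator of $G^c$. As $\delta_K=1/2$, we get $A\subseteq G$.

On $A_i$, Markov's inequality gives $\mathbb P(q_{i+1}>\delta_{i+1}\mid\mathcal F_{\tau_i})\le\delta_i/\delta_{i+1}=1/(RK)$. Summing over $i=j,\ldots,K-1$ and using (6), we obtain

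$$\mathbb P(A^c\mid\mathcal F_{\tau_j})\le2/R\quad\text{on }A_j.\tag{7}$$

The event $A_0$ is nonempty because $\mathbb Eq_0\le\delta_0$. By (7), so is $A$.

*Step 3: The new martingale.* For $0\le h\le m$, let $\tau(h)$ be the smallest $\tau_j$ with $\tau_j\ge h$. These stopping times are nondecreasing in $h$. Let $\hat W_h$ be the conditional expectation of $W_m$ given $\mathcal F_{\tau(h)}$, taken under $\mathbb P(\cdot\mid A)$. This is an $X$-valued martingale on $A$, and $\hat W_m=W_m$.

Let $j\le K$, and let $B$ be an atom of $\mathcal F_{\tau_j}$ that meets $A$. Then $B\subseteq A_j$. The value of $W_{\tau_j}$ on $B$ is a convex combination of the means of $W_m$ over $B\cap A$ and $B\setminus A$. By (7), the second has weight at most $2/R$. Hence

$$\|\hat W_h-W_{\tau(h)}\|\le2/R\quad\text{on }A.\tag{8}$$

Now fix an outcome in $A$. We have $\|W_{\tau(h)}-W_h\|\le2/R$ unless $h$ lies in a rough short period, or in the part of a long period that precedes its interval $I_p$. Call such indices $h<m$ exceptional, not counting the times $\tau_j$ themselves.

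A rough period and the following long period, of length $R^p\ell$, together contain at most $\ell+R^{p-1}\ell\le(2/R)R^p\ell$ exceptional indices. If they contain any, the long period ends no later than $m+\ell+R^J\ell\le2m$. Since long periods do not overlap, there are at most $4m/R$ exceptional indices. Thus

$$\frac1m\sum_{h=0}^{m-1}\|W_{\tau(h)}-W_h\|\le\frac6R.$$

Together with (8), this proves the assertion. □

## 3 Main Assumption and Discussion

A *pseudo-gradient* of the game is a mapping $F:X\to\mathbb R^n$ whose $\nu$th block at $x$ is a subgradient of $\theta_\nu(\cdot,x^{-\nu})$ at $x^\nu$. It need not be continuous. The subgradient inequality gives

$$\Psi(x,y)\le F(x)^\top(x-y)\qquad\forall x,y\in X.\tag{9}$$

**Assumption 3.1** *The game has a pseudo-gradient $F$ that is pseudomonotone, i.e., for all $x,x'\in X$,*

$$F(x)^\top(x'-x)\ge0\quad\Longrightarrow\quad F(x')^\top(x'-x)\ge0.\tag{10}$$

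Every monotone mapping is pseudomonotone; see [9] for these and related notions. The following result compares Assumption 3.1 with conditions from [7].

**Proposition 3.2** *Every pseudo-gradient is monotone in each of the following cases:*

*(a) For some $\alpha\ge0$, the function $\Psi_\alpha(\cdot,y)$ is convex on $X$ for all $y\in X$.*

*(b) The utility functions are twice continuously differentiable, and $v^\top F'(x)v\ge0$ for all $x\in X$ and $v\in\mathbb R^n$.*

**Proof.** Part (b) follows by integration along segments. In case (a), $\Psi(\cdot,y)$ is convex as well. For $u:=x+s(x'-x)$ with $0<s<1$, convexity and (9) give

$$0=\Psi(u,u)\le(1-s)\Psi(x,u)+s\Psi(x',u)\le-s(1-s)F(x)^\top(x'-x)+s\Psi(x',u).$$

Divide by $s$ and let $s\downarrow0$. Then $F(x)^\top(x'-x)\le\Psi(x',x)\le F(x')^\top(x'-x)$. □

For compact $X$, Assumption 3.1 therefore covers the nonsmooth setting of [7, Assumption 5.1] and both global criteria in [7, Corollaries 3.3 and 3.4]. We do not claim that it follows from [7, Assumption 3.1], which concerns only one direction at each point.

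The problems (1) keep their solutions when each $\theta_\nu$ is multiplied by a constant $r_\nu>0$. For (R2) and (R3), it is thus enough that some weighted game satisfies Assumption 3.1. This includes all games that satisfy Rosen's diagonal strict convexity condition [16], and the method does not use the weights. The class is larger still.

**Example 3.3** Let $\theta_1(x)=|x_2|e^{x_1}$ and $\theta_2(x)=-x_1x_2e^{x_1}$, and let $X\subseteq\{x\in\mathbb R^2\mid x_2\ge0\}$ have interior points. Then $F(x)=e^{x_1}(x_2,-x_1)$ is a monotone mapping times a positive function, so it is pseudomonotone. The Jacobian of $(r_1F_1,r_2F_2)$ has a zero diagonal entry. It can be positive semidefinite only where $r_1=r_2(1+x_1)$. Hence no weighted game is monotone. ◊

The next example shows that iteration (2) has to be modified even for very regular games.

**Example 3.4** Two players choose $u,v\in\mathbb R^2$, which we identify with $\mathbb C$. Let

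$$\theta_1=\tfrac12|u+\mathrm iv|^2,\qquad\theta_2=\tfrac12|v-\tfrac32u|^2,\qquad X=\{(u,v)\mid|u-v|\le1,\ |v|\le5\}.$$

The pseudo-gradient $F(u,v)=(u+\mathrm iv,\ v-\frac32u)$ is linear. Since $|\mathrm i-\frac32|=\sqrt{13}/2$, it is strongly monotone with modulus $1-\sqrt{13}/4>0$. Each player's best response to zero is zero, and otherwise

$$b^1(v)=v-e^{\mathrm i\pi/4}\min\{\sqrt2|v|,1\}\frac v{|v|},\qquad b^2(u)=\min\{\tfrac32|u|,\,|u|+1,\,5\}\frac u{|u|}.$$

Here $b^2(u)$ is a positive multiple of $u$, whereas $b^1(v)$ is not a real multiple of $v$. So the origin is the only solution of the GNEP.

Apply (2) with rule (R2). The sum $s:=u+v$ changes by $\frac t2[(b^1(v)-v)+(b^2(u)-u)]$, which has modulus at most one. If $5\le|s|\le6$, then $2\le|u|,|v|\le7/2$, and the bracket equals

$$\frac u{|u|}-e^{\mathrm i\pi/4}\frac v{|v|}.$$

Both $u$ and $v$ form an angle of at most $\arcsin(1/5)<\pi/8$ with $s$. The bracket therefore has a positive component along $s$. It follows that the region $|s|\ge5$ is never left. Starting from $u=v=3$, the iterates stay away from the solution for every sequence of stepsizes.

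The ordinary Gauss-Seidel method fails too. For $3\le|v|\le5$, we have $|b^1(v)|\ge|v|-1/\sqrt2\ge2$, and hence $|b^2(b^1(v))|\ge|v|$. ◊

Assumption 3.1 enters the main theorem only through the following lemma.

**Lemma 3.5** *Let Assumption 3.1 hold, let $W_0,\ldots,W_m$ be an $X$-valued martingale, and put $a_h:=\frac1h\sum_{i=0}^{h-1}W_i$. Then $\Psi(a_m,W_m)\le0$ for at least one outcome.*

**Proof.** We show by induction on $h=1,\ldots,m$ that some outcome satisfies

$$F(a_h)^\top(W_h-a_h)\ge0.\tag{11}$$

Since $a_h$ is $\mathcal F_{h-1}$-measurable, the conditional expectation of the left-hand side given $\mathcal F_{h-1}$ is $F(a_h)^\top(W_{h-1}-a_h)$. It suffices to find an outcome for which this quantity is nonnegative.

For $h=1$, it vanishes because $a_1=W_0$. For $h>1$, take an outcome that satisfies (11) with index $h-1$. We have

$$W_{h-1}-a_{h-1}=h(a_h-a_{h-1}),\qquad W_{h-1}-a_h=(h-1)(a_h-a_{h-1}).$$

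Thus (10), applied to $x=a_{h-1}$ and $x'=a_h$, gives the required inequality. The lemma follows from (9) and (11) with $h=m$. □

## 4 Algorithm and Convergence

We now state the method formally.

**Algorithm 4.1** *(Relaxation method with simultaneous stepsizes)*

*(S.0) Choose $x^0\in X$, $m\ge1$, $\gamma\in[0,1/4]$, $\varepsilon>0$, and one of the rules (R1)–(R3). Put $z_1^0:=\cdots:=z_m^0:=x^0$ and $k:=0$.*

*(S.1) Under (R1), stop if $V_\alpha(x^k)<\varepsilon$. Under (R2) or (R3), stop if $x^k$ is an $\varepsilon$-equilibrium.*

*(S.2) Compute a response $y^k$ to $x^k$ by the chosen rule.*

*(S.3) Put $z_i^{k+1}:=z_i^k+2^{-i}(y^k-z_i^k)$ for $i=1,\ldots,m$.*

*(S.4) Put $x^{k+1}:=\sum_{i=1}^m\omega_iz_i^{k+1}$, increase $k$ by one, and return to (S.1).*

Responses exist by compactness, and all generated points lie in $X$ by convexity. Steps (S.3) and (S.4) act on each block separately. Under (R2) or (R3), a player therefore stores $m$ copies of its own block and solves only its own problem (1).

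Our main theorem does not depend on the response rule. It applies equally to inexact responses and to responses that merely improve on the current strategy.

**Theorem 4.2** *Let Assumption 3.1 hold, and let $\gamma=0$ and $\varepsilon>0$. Choose an integer $R\ge3$ such that*

$$|\Psi(x,y)-\Psi(x',y)|<\varepsilon\quad\text{for all }x,x',y\in X\text{ with }\|x-x'\|\le9D/R.\tag{12}$$

*Then there are $m_1$ and $\delta_*>0$, depending only on $R$, such that the following holds for all $m\ge m_1$ and $T\ge8^m$. For every $x^0\in X$ and every sequence $y^0,\ldots,y^{T-1}\in X$, the iterates (3) satisfy*

$$\Psi(x^k,y^k)<\varepsilon\quad\text{for at least }\delta_*T\text{ indices }k<T.$$

**Proof.** An integer $R$ with (12) exists by uniform continuity. Take $m_0$ and $\delta$ from Proposition 2.3, and set $\delta_*:=\delta/2$ and $m_1:=\max\{m_0,(6R/\delta)^2\}$.

Suppose that some sequence violates the assertion. Let $W_h$ and $\kappa$ be given by Proposition 2.2, and consider the event

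$$G:=\Big\{\Psi(x^\kappa,y^\kappa)\ge\varepsilon\ \text{ and }\ \Big\|x^\kappa-\frac1m\sum_{h=0}^{m-1}W_h\Big\|\le\frac DR\Big\}.$$

The first condition fails with probability less than $\delta/2$, since $\kappa$ is uniform. By Markov's inequality, the second fails with probability at most $3R/\sqrt m\le\delta/2$. Hence Proposition 2.3 provides a martingale $\hat W$ on a nonempty event $A\subseteq G$.

Let $\hat a:=\frac1m\sum_{h=0}^{m-1}\hat W_h$. Everywhere on $A$, we have $\hat W_m=y^\kappa$ and $\|\hat a-x^\kappa\|\le9D/R$. By (12), $\Psi(\hat a,\hat W_m)>0$ for every outcome in $A$. This contradicts Lemma 3.5. □

If $\Psi(\cdot,y)$ is Lipschitz on $X$ with a constant $L_0$ independent of $y$, then any integer $R\ge3$ with $R>9L_0D/\varepsilon$ is admissible. In that case $m_1$ depends only on $L_0D/\varepsilon$, and not on the dimension.

**Corollary 4.3** *Let Assumption 3.1 hold, and let $\gamma=0$.*

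*(a) For every $\varepsilon>0$ and all sufficiently large $m$, Algorithm 4.1 stops within $8^m$ iterations. This holds uniformly over all starting points, the three rules, all $\alpha\ge0$, and all choices left open by the rules.*

*(b) Let $\hat x_l$ be final iterates for tolerances $\varepsilon_l\to0$. Under (R1) with fixed $\alpha$, every accumulation point of $\{\hat x_l\}$ is a normalized Nash equilibrium. Under (R2) or (R3), every accumulation point solves the GNEP, provided that the mappings $x\mapsto X_\nu(x^{-\nu})$ are inner semicontinuous relative to $X$. This condition holds if $X$ is polyhedral.*

**Proof.** (a) Suppose that the algorithm does not stop at $x^k$. Under (R1), $\Psi(x^k,y^k)\ge V_\alpha(x^k)\ge\varepsilon$. Under (R3), $\Psi(x^k,y^k)=g_\nu(x^k)\ge\varepsilon$. Under (R2), concavity gives

$$\Psi(x^k,y^k)\ge\frac1N\sum_{\nu=1}^Ng_\nu(x^k),\tag{13}$$

which is at least $\varepsilon/N$. Now apply Theorem 4.2 with tolerance $\varepsilon/N$ and $T=8^m$.

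(b) For (R1), use the continuity of $V_\alpha$. For the other rules, let a subsequence of $\{\hat x_l\}$ converge to $x$, and let $y^\nu\in X_\nu(x^{-\nu})$. Inner semicontinuity means that, along this subsequence, there are points $y_l^\nu\in X_\nu(\hat x_l^{-\nu})$ converging to $y^\nu$. For polyhedral $X$, they exist by Hoffman's error bound for linear inequalities [8]. Passing to the limit in

$$\theta_\nu(\hat x_l)\le\theta_\nu(y_l^\nu,\hat x_l^{-\nu})+\varepsilon_l$$

shows that $x^\nu$ solves (1). □

**Remark 4.4** The number $m$ need not be known. One may run $8^m$ iterations for $m=1,2,\ldots$, starting each run where the previous one ended. This averaging schedule is the same for all games. Under Assumption 3.1, it terminates for every $\varepsilon>0$.

## 5 A Converse Result

We say that a game has the *robust improvement property* if, for $\gamma=0$ and every $\varepsilon>0$, the conclusion of Theorem 4.2 holds with some $m_1$ and $\delta_*>0$. Recall that $F$ is *quasimonotone* if (10) holds whenever its premise is a strict inequality.

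**Theorem 5.1** *Let the utility functions be continuously differentiable.*

*(a) If the game has the robust improvement property, then $F$ is quasimonotone on $X$.*

*(b) Suppose that $X$ has interior points and that the zeros of $F$ form a nowhere dense set. Then the game has the robust improvement property if and only if $F$ is quasimonotone on $X$.*

**Proof.** (a) If $F$ is not quasimonotone, there are $u,v\in X$ with $F(u)^\top(v-u)>0$ and $F(v)^\top(u-v)>0$. Put $u':=u+\beta(v-u)$ and $v':=v+\beta(u-v)$. Then $\Psi(u',u)=\beta F(u)^\top(v-u)+o(\beta)$, and similarly for $v$. We can therefore fix $\beta\in(0,1/2)$ and $\varepsilon>0$ such that

$$\Psi(u',u)\ge2\varepsilon,\qquad\Psi(v',v)\ge2\varepsilon.$$

Let $T:=8^m$ and $p:=\lfloor(1-2\beta)m\rfloor$. Let $y^k$ alternate between $u$ and $v$ in blocks of length $2^p$.

For $i\le p$, we have $\|\bar z_i^k-y^k\|\le(1-t_i)^jD$ at position $j\ge0$ of a block. The mean of this distance over $k$ is at most $2^{i-p}D$. For $i>p$, the sequence $\bar z_i$ has period $2^{p+1}$ and mean $(u+v)/2$, and it moves by at most $t_iD$ per step. Hence it stays within $2^{p-i}D$ of its mean. Adding these estimates gives

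$$\frac1T\sum_{k=0}^{T-1}\Big\|\bar x^k-\frac pm\,y^k-\Big(1-\frac pm\Big)\frac{u+v}2\Big\|\le\frac{3D}m.$$

Let $m\to\infty$ and use Lemma 2.1. The mean distance of $(x^k,y^k)$ from the set $\{(u',u),(v',v)\}$ tends to zero. So does the fraction of indices with $\Psi(x^k,y^k)<\varepsilon$, and the property fails.

(b) Let $F$ be quasimonotone. By the proof of Theorem 4.2, it suffices to establish the conclusion of Lemma 3.5. Suppose that some martingale has $\Psi(a_m,W_m)>0$ for all outcomes.

Replace each $W_h$ by $(1-s)W_h+sc$, where $c\in\operatorname{int}X$ and $s>0$ is so small that the strict inequalities persist for all such $c$. The finitely many values of the averages $a_h$ now lie in $\operatorname{int}X$. For $c$ in an open dense subset of $\operatorname{int}X$, none of them is a zero of $F$.

Let $x,x'$ be two such values with $F(x)^\top(x'-x)\ge0$. For small $\eta>0$, the point $x'':=x'+\eta F(x)$ lies in $X$ and satisfies $F(x)^\top(x''-x)>0$. Hence $F(x'')^\top(x''-x)\ge0$, and letting $\eta\downarrow0$ gives (10) for this pair. The proof of Lemma 3.5 uses (10) only for such pairs, so we obtain a contradiction. □

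The sequence in part (a) may contain a vanishing fraction of steps that do not improve. Theorem 5.1 thus characterizes the games for which the conclusion of Theorem 4.2 holds. It does not say that exact best responses fail in every other game.

## 6 Rates of Convergence for Monotone Games

For monotone games, the average gain can be bounded directly. We use the notation of Section 2, with $T\ge8^m$ and $\gamma\in[0,1/4]$. The idea is to compare $x$ with a sequence that averages symmetrically over past and future responses.

**Lemma 6.1** *There are an $X$-valued sequence $\tilde x$ and numbers $w_{kl}=w_{lk}\ge0$ such that the operator $(\Lambda u)^k:=\sum_{l=0}^{T-1}w_{kl}(u^k-u^l)$ satisfies $y-\tilde x=\Lambda\tilde x$. Moreover, $x-\tilde x=e+r$, where*

$$\|r\|_T\le9\omega_mD,\qquad\|e\|_T\le24\gamma\|y-\tilde x\|_T,$$

*and*

$$|\langle u,e\rangle|\le24\gamma\,\langle u,\Lambda u\rangle^{1/2}\langle\tilde x,\Lambda\tilde x\rangle^{1/2}\quad\text{for every sequence }u.$$

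**Proof.** Put $\Delta:=2I-S-S^{-1}$ and $\lambda_i:=t_i^2/(1-t_i)$ for $i\ge1$. By (4), $P_i^*P_i=\lambda_i(\lambda_iI+\Delta)^{-1}$. Define

$$\varphi(\lambda):=\sum_{i=1}^m\frac{\omega_i\lambda_i}{\lambda_i+\lambda},\qquad\tilde x:=\varphi(\Delta)y,\qquad\Lambda:=\varphi(\Delta)^{-1}-I.$$

Then $y-\tilde x=\Lambda\tilde x$. The sequence $\tilde x$ lies in $X$, since each $P_i^*P_i$ is a convex combination of shifts.

The function $\varphi$ has a negative derivative between its $m$ distinct poles. It therefore has $m-1$ simple zeros $-\rho_j<0$, at which $1/\varphi$ has negative residues. Since $\varphi(0)=1$, partial fractions give

$$\frac1{\varphi(\lambda)}-1=c_0\lambda+\sum_{j=1}^{m-1}c_j\Big(1-\frac{\rho_j}{\rho_j+\lambda}\Big)\quad\text{with all }c_j>0.$$

By the Neumann series, $\rho_j(\rho_jI+\Delta)^{-1}$ is a symmetric convex combination of shifts. Hence $\Lambda$ has the asserted form.

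For the estimates, we diagonalize $S$ by the discrete Fourier transform. Fix an eigenvalue $\zeta$, put $s:=|1-\zeta|$, and write $P_i$, $P$ and $\varphi$ for the corresponding eigenvalues of $P_i$, $\sum_i\omega_iP_i$ and $\varphi(\Delta)$. If $s=0$, then $P=\varphi=1$. Otherwise, let $i_0$ be the smallest $i\in\{1,\ldots,m\}$ with $t_i\le s$, or $i_0:=m$ if there is none. Then

$$\big|P_i-|P_i|^2\big|=\frac{t_is}{t_i^2+(1-t_i)s^2}\le\min\Big\{\frac s{t_i},\frac{2t_i}s\Big\}\le2^{1-|i-i_0|}.$$

We have $\omega_i\le(4/3)^{i_0-i}\omega_{i_0}$ for $i<i_0$, and $\omega_i\le\omega_{i_0}$ otherwise. Summation gives $|P-\varphi|\le8\omega_{i_0}$.

For $i_0\le i<m$, we have $1-|P_i|^2\ge1/3$. Thus $\omega_{i_0}-\omega_m=\gamma\sum_{i=i_0}^{m-1}\omega_i\le3\gamma(1-\varphi)$, and

$$|P-\varphi|\le24\gamma(1-\varphi)+8\omega_m.$$

Split $P-\varphi=E_1+E_2$ in proportion to the two terms on the right. This defines real operators that annihilate constant sequences and whose eigenvalues satisfy $|E_1|\le24\gamma(1-\varphi)$ and $|E_2|\le8\omega_m$.

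Set $e:=E_1y$ and $r:=E_2y+x-\bar x$. Subtracting the constant $y^0$ from $y$ and using Lemma 2.1, we get $\|r\|_T\le(8\omega_m+2^{-m})D$. This is at most $9\omega_mD$, since $1/\omega_m=\sum_{j=0}^{m-1}(1-\gamma)^{-j}\le2^m$.

Finally, the norm of each Fourier coefficient of $e$ is at most $24\gamma$ times that of the corresponding coefficient of $y-\tilde x=\Lambda\tilde x$. Both estimates for $e$ follow from Parseval's identity and the Cauchy-Schwarz inequality. □

**Theorem 6.2** *Let $T\ge8$ and $m:=\lfloor\log_8T\rfloor$. For a sequence $y^k\in X$ and the iterates (3), put $\bar\Psi:=\frac1T\sum_{k=0}^{T-1}\Psi(x^k,y^k)$.*

*(a) Let some pseudo-gradient be monotone, let $\Psi(\cdot,y)$ be $L_0$-Lipschitz on $X$ for all $y\in X$, and let $\gamma=0$. Then $\bar\Psi\le9L_0D/m$.*

*(b) Let some pseudo-gradient $F$ be strongly monotone with modulus $\mu>0$ and $L$-Lipschitz on $X$, and put $C:=\max_{x\in X}\|F(x)\|$. Suppose that $\Psi(x^k,y^k)\ge c\|x^k-y^k\|^2$ for all $k$ and some $c>0$. If $0<\gamma\le\min\{\mu,c\}/(96L)$, then*

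$$\bar\Psi\le19\,(C+LD)\,D\;T^{-\gamma/3}.$$

**Proof.** We apply $F$ to sequences term by term. The symmetry of $w$ gives

$$\langle u,\Lambda v\rangle=\frac1{2T}\sum_{k,l}w_{kl}(u^k-u^l)^\top(v^k-v^l).\tag{14}$$

(a) By (9), the mean of $\Psi(\tilde x^k,y^k)$ is at most $-\langle F(\tilde x),\Lambda\tilde x\rangle$. This is nonpositive by (14) and monotonicity. Since $\gamma=0$, we have $e=0$ and $\|x-\tilde x\|_T\le9D/m$. The assertion follows.

(b) Put $E:=\langle\tilde x,\Lambda\tilde x\rangle$. By (14),

$$\langle F(\tilde x),\Lambda\tilde x\rangle\ge\mu E,\qquad\langle F(\tilde x),\Lambda F(\tilde x)\rangle\le L^2E.$$

Using (9) and Lemma 6.1, we obtain

$$\begin{aligned}\bar\Psi&\le\langle F(\tilde x),-\Lambda\tilde x+e+r\rangle+\langle F(x)-F(\tilde x),x-y\rangle\\&\le(24\gamma L-\mu)E+C\|r\|_T+L\big(\|e\|_T+\|r\|_T\big)\|x-y\|_T.\end{aligned}$$

The first term is nonpositive. Since $\gamma\le1/96$, the inequality $\|e\|_T\le24\gamma(\|x-y\|_T+\|e\|_T+\|r\|_T)$ implies $\|e\|_T\le32\gamma(\|x-y\|_T+\|r\|_T)$. Therefore

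$$\bar\Psi\le32\gamma L\|x-y\|_T^2+\big(C+\tfrac43LD\big)\|r\|_T\le\tfrac13\bar\Psi+9\big(C+\tfrac43LD\big)D\,\omega_m.$$

Thus $\bar\Psi\le18(C+LD)D\,\omega_m$. It remains to note that $\omega_m\le(1-\gamma)^{m-1}\le(96/95)^2\,T^{-\gamma/3}$. □

The condition on the responses in part (b) holds for (R1) with $\alpha>0$ and $c=\alpha/2$, because $V_\alpha\ge0$ on $X$. For (R2) and (R3), it holds with $c=\mu/2$. Indeed, strong monotonicity makes the objective of (1) strongly convex on its feasible set, so that $g_\nu(x)\ge\frac\mu2\|p_\nu(x)-x\|^2$. For (R2), combine this with (13) and the convexity of the squared norm.

By (13), the Jacobi method therefore reaches an $\varepsilon$-equilibrium of such a game in a number of iterations that is polynomial in $1/\varepsilon$, with degree $O(L/\mu)$. This applies in particular to Example 3.4.

## 7 Final Remarks

One averaging schedule makes joint, Jacobi and Gauss-Seidel type responses reach approximate equilibria in all pseudomonotone games that satisfy Assumption 1.1. Under the regularity conditions of Theorem 5.1, quasimonotonicity is the exact range of the underlying improvement property.

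These are theoretical results, and we report no numerical experiments. The iteration bound obtained from Theorem 4.2 is triply exponential in a power of $R$, and we have not tried to optimize it. In the pseudomonotone case, we control the final iterate of Algorithm 4.1 and a positive fraction of the iterates (3). We do not know whether the average gain becomes small, as it does for monotone games. It also remains open how to treat unbounded sets $X$, which are allowed in [7], and games in which the players have different coupling constraints.

## References

[1] E. Börgens and C. Kanzow: *ADMM-type methods for generalized Nash equilibrium problems in Hilbert spaces.* SIAM Journal on Optimization 31, 2021, pp. 377–403.

[2] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich: *From external to swap regret 2.0: An efficient reduction for large action spaces.* Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

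[3] F. Facchinei and C. Kanzow: *Generalized Nash equilibrium problems.* 4OR 5, 2007, pp. 173–210.

[4] F. Facchinei, V. Piccialli, and M. Sciandrone: *Decomposition algorithms for generalized potential games.* Computational Optimization and Applications 50, 2011, pp. 237–262.

[5] A. Ghosh: *Continuous best-response dynamics in concave games.* arXiv:2612.39751, 2026.

[6] A. von Heusinger and C. Kanzow: *Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions.* Computational Optimization and Applications 43, 2009, pp. 353–377.

[7] A. von Heusinger and C. Kanzow: *Relaxation methods for generalized Nash equilibrium problems with inexact line search.* Preprint 282, Institute of Mathematics, University of Würzburg, February 2008.

[8] A.J. Hoffman: *On approximate solutions of systems of linear inequalities.* Journal of Research of the National Bureau of Standards 49, 1952, pp. 263–265.

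[9] S. Karamardian and S. Schaible: *Seven kinds of monotone maps.* Journal of Optimization Theory and Applications 66, 1990, pp. 37–46.

[10] J.B. Krawczyk and S. Uryasev: *Relaxation algorithms to find Nash equilibria with economic applications.* Environmental Modeling and Assessment 5, 2000, pp. 63–73.

[11] P. Latafat, T. Tatarenko, and A. Bemporad: *Correcting best responses: Decision-dependent proximal point methods for monotone games.* arXiv:2612.21003, 2026.

[12] W.R. Mann: *Mean value methods in iteration.* Proceedings of the American Mathematical Society 4, 1953, pp. 506–510.

[13] D. Monderer and L.S. Shapley: *Potential games.* Games and Economic Behavior 14, 1996, pp. 124–143.

[14] J.-S. Pang, G. Scutari, F. Facchinei, and C. Wang: *Distributed power allocation with rate constraints in Gaussian parallel interference channels.* IEEE Transactions on Information Theory 54, 2008, pp. 3471–3489.

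[15] B. Peng and A. Rubinstein: *Fast swap regret minimization and applications to approximate correlated equilibria.* Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[16] J.B. Rosen: *Existence and uniqueness of equilibrium points for concave N-person games.* Econometrica 33, 1965, pp. 520–534.

[17] G.-C. Rota: *An "Alternierende Verfahren" for general positive operators.* Bulletin of the American Mathematical Society 68, 1962, pp. 95–102.

[18] M.V. Solodov and B.F. Svaiter: *A new projection method for variational inequality problems.* SIAM Journal on Control and Optimization 37, 1999, pp. 765–776.

[19] S. Uryasev and R.Y. Rubinstein: *On relaxation algorithms in computation of noncooperative equilibria.* IEEE Transactions on Automatic Control 39, 1994, pp. 1263–1267.

[20] G. Zames and P.L. Falb: *Stability conditions for systems with monotone and slope-restricted nonlinearities.* SIAM Journal on Control 6, 1968, pp. 89–108.
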